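# Sharp power bounds for invariance tests in transformation models with right-censored responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal feature selection in transformation models (TRAMs) relies on the TRAM-GCM invariance test. This test keeps its level when the mean squared errors $M$ and $W$ of the environment and response regressions vanish and $MW=o(n^{-1})$. The guarantee is proved for uncensored responses, but the method is also applied to survival times. We determine what any test can achieve under uninformative right-censoring that may depend on both the environment and the covariates. We consider a balanced binary environment and shift TRAMs with a regular error distribution, including the Cox, proportional odds and probit models. If $nW\to\infty$, no uniformly valid test has power beyond its level against effects of order $n^{-1/2}$, even when $M=0$. For $n^{-1}\ll W\ll n^{-1/2}$, $MW=o(n^{-1})$, a known baseline and a polynomial bound on early censoring, we find the best possible limiting power exactly. In a Cox model whose censoring hazard is $c$ times the fitted event hazard, a log hazard ratio of $\eta\,(32cW/n)^{1/4}$ can be detected with limiting power $\Phi(\eta^2-z_\alpha)$ and no more. The optimal test uses the score residuals of a deliberately wrong error distribution. Without the shift structure, the detection limit in this Cox example deteriorates to order $W^{1/2}$.

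## 1 Introduction

### 1.1 Motivation

Invariant causal prediction (Peters et al., 2016) tests, for each set of covariates, whether the conditional distribution of the response is the same in all environments. It returns the intersection of the accepted sets. Kook et al. (2024) extend this method to transformation models and call the result TRAMICP. Their TRAM-GCM test correlates score residuals with residualized environments.

Let $M$ be the mean squared error of the regression of the environment on the covariates, and let $W$ be that of the score residuals. Under moment conditions, Kook et al. (2024, Section 3.1.1) prove uniform asymptotic level if
$$
M=o(1),\qquad W=o(1),\qquad MW=o(n^{-1}). \tag{1}
$$
Condition (1) allows the response model to be learned slowly, for example by a penalized or nonparametric method.

Their theorem concerns uncensored responses. Their case study has a right-censored response, and so does an extension based on survival forests, whose theory they leave open. It is natural to hope that (1) also suffices under uninformative censoring. The following example shows that it does not.

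**Example 1** (Selecting a cause of censoring). Let the environment $E$ and the covariate $X^1$ be independent fair coins. Obtain $X^2$ by flipping $E$ with probability $1/4$. Given these variables, let the survival time $Y$ and the censoring time $C$ be independent and exponential. The rate of $Y$ is $\lambda=1+X^1$. The rate of $C$ is $3-\lambda$ if $X^1=X^2$, and $6-\lambda$ otherwise. Then $X^1$ is the only parent of $Y$, and $Y$ is independent of $(E,C)$ given $X^1$.

Run TRAM-GCM with exponential models and the exact regressions of $E$, so that $M=0$. For the set $\{1\}$, use the shrunken rates $1+n^{-1/3}$ and $2-n^{-1/3}$. Then $W$ is of order $n^{-2/3}$ and (1) holds. For $\emptyset$ and $\{2\}$, use any fixed rate. With probability tending to $1-\alpha$, TRAMICP at level $\alpha$ returns $\{2\}$, although $X^2$ has no effect on $Y$ (Appendix A.1).

This paper asks whether a different test can do better with the same information, and by how much.

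### 1.2 Related work

The mechanism behind Example 1 is known. Score tests from a misspecified Cox model can be biased when censoring depends on both treatment and covariates (Kong and Slud, 1997; DiRienzo and Lagakos, 2001; Van Lancker et al., 2020). Existing remedies learn a further nuisance function, such as the censoring distribution (Luo and Xu, 2022) or the regression of the exposure within the risk set (Christgau et al., 2023). They obtain root-$n$ inference under sufficient conditions on products of errors.

Lower bounds that use only the accuracy of given regression estimates were developed by Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). For the expected conditional covariance and many other functionals, they show that the product rate is optimal up to constants. We adopt their formulation. In our problem the optimal rate is not a product rate, and we obtain the limiting power with its constant.

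Several of our tools are borrowed. Hiding a latent variable in a continuous covariate follows Robins and Ritov (1997) and Shah and Peters (2020). That early events are least affected by selection is central to Heckman and Honoré (1989) and Honoré (1990). Pairing a bias-adjusted linear test with a least favourable pair of hypotheses follows Donoho (1994) and Armstrong and Kolesár (2018). In the leading case, our optimal weights belong to the family of Harrington and Fleming (1982), with an exponent that tends to infinity.

### 1.3 Summary

Without censoring, covariance tests detect effects of order $n^{-1/2}$ under conditions such as (1) (Shah and Peters, 2020). Censoring changes this for the following reason.

Under the null hypothesis, one environment can preferentially censor units whose risk the fitted model underestimates, while the other environment does the opposite. If a fraction $ct$ of units has been censored by time $t$, this imitates an effect of order $(Wct)^{1/2}$. Only events that occur before the imitation is complete are informative, and there are about $nt$ of them. Balancing $(Wct)^{1/2}$ against $(nt)^{-1/2}$ gives the rate $(cW/n)^{1/4}$.

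Section 2 defines the testing problem. Section 3 makes the argument exact for $n^{-1}\ll W\ll n^{-1/2}$. Theorem 2 bounds the power of all tests, and Theorem 3 attains the bounds. Section 3.3 treats feature selection, censoring models and nonparametric response models. All proofs are in the appendix.

## 2 Transformation models with right-censored responses

### 2.1 Error distributions

Let $F_Z$ be a strictly increasing, three times differentiable distribution function on $\mathbb R$ with log-concave density $f_Z$. A shift TRAM has conditional distribution function $F_Z(h_Y(y)-f(x))$. We take the baseline $h_Y$ to be an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Define
$$
\zeta(t):=F_Z^{-1}(1-e^{-t}),\qquad \omega(t):=\frac{f_Z'}{f_Z}(\zeta(t)).
$$
Thus $\omega(t)$ is the score residual of an event at cumulative hazard $t$. By log-concavity, $\omega$ is nonincreasing, and it is positive near zero.

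**Assumption 1.** For some $\delta\in(0,1]$, the function
$$
H(z):=\sup_{|s|\le\delta}\frac{|f_Z'(z+s)|+|f_Z''(z+s)|}{f_Z(z)}
$$
satisfies $\int H^2\,dF_Z<\infty$. Moreover, $\omega(st)/\omega(t)\to1$ as $t\downarrow0$, for every $s>0$.

The three standard error distributions satisfy Assumption 1 with $\delta=1/2$.

| Model | $F_Z$ | $\omega(t)$ |
|---|---|---|
| Cox | minimum extreme value | $1-t$ |
| Proportional odds | logistic | $2e^{-t}-1$ |
| Probit | normal | $\sim(2\log(1/t))^{1/2}$ |

### 2.2 The testing problem

We observe $n$ independent copies of $(X,E,T,\Delta)$. Here $X\in[0,1)$, $E\in\{0,1\}$, $T=\min(Y,C)$ and $\Delta=\mathbf 1\{Y\le C\}$. We are also given a fitted transformation function $\hat h(y\mid x)=h_Y(y)-\hat f(x)$. It may depend on $n$ and is treated as fixed, as it would be after sample splitting.

For each $x$, the fitted cumulative hazard $y\mapsto-\log\{1-F_Z(\hat h(y\mid x))\}$ is a known increasing bijection of $(0,\infty)$. **From now on, $Y$, $C$ and $T$ are measured on this time scale.** A unit with transformation function $\hat h+\theta$ then has survival function and density
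$$
\bar p(t;\theta):=1-F_Z(\zeta(t)+\theta),\qquad p(t;\theta):=e^{-t}\,\frac{f_Z(\zeta(t)+\theta)}{f_Z(\zeta(t))}.
$$

**Setting 1.** Fix $c,\kappa>0$. For $\gamma\in[0,\delta]$, let $\mathcal P_\gamma=\mathcal P_\gamma(M,W)$ consist of all laws of $(X,E,Y,C)$ with the following properties.

- **(a)** Given $(X,E)$, the response has density $p(\,\cdot\,;u(X)+\gamma(E-\tfrac12))$, where $|u|\le\delta/2$ and $\mathbb E\,u(X)^2\le W$.
- **(b)** The function $\mu(X):=\mathbb E[E\mid X]$ satisfies $\mathbb E(\mu(X)-\tfrac12)^2\le M$.
- **(c)** $C$ and $Y$ are independent given $(X,E)$.
- **(d)** $\mathbb P(T\le t,\Delta=0)\le ct^\kappa$ for all $t>0$.

The function $u=\hat f-f$ is the error of the fitted shift. The null hypothesis is $\mathcal P_0$. Under it, $Y$ is independent of $(E,C)$ given $X$, so the shift TRAM is invariant and censoring is uninformative. Condition (d) restricts an observable quantity. The case $\kappa=1$ describes censoring and event hazards that are initially comparable.

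For the three standard models, (a) implies that the fitted score residuals have mean squared error $O(W)$ under the null. In the logistic and normal cases, the residual is Lipschitz in the shift. In the Cox case, its error is $(e^{u(X)}-1)T$. Hence $W$ plays the same role as in (1).

We single out a particularly simple alternative, the *benchmark* $\mathbb B_\gamma\in\mathcal P_\gamma$. Under $\mathbb B_\gamma$, the covariate $X$ is uniform, $E$ is an independent fair coin and $u=0$. The censoring time is independent of $(X,E,Y)$, with $\mathbb P(C>t)=\exp(-ct^\kappa)$. Thus both regressions are exact, and censoring does not depend on the environment.

Tests $\varphi_n$, possibly randomized, have *asymptotic level* $\alpha\in(0,1)$ if $\limsup_n\sup_{P\in\mathcal P_0}\mathbb E_P\varphi_n\le\alpha$. They may use $F_Z$, $\hat h$, $M$, $W$, $c$ and $\kappa$. We write $\Phi$ for the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$.

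**Assumption 2.** The sequences $M=M_n\ge0$ and $W=W_n$ satisfy $nW\to\infty$, $nW^2\to0$ and $nMW\to0$.

In root mean square, the shift is therefore learned more slowly than $n^{-1/2}$ but faster than the customary $n^{-1/4}$. Condition (1) holds.

## 3 Limits of invariance testing under censoring

### 3.1 A bound for all tests

Put $\nu:=1/(1+\kappa)$. Let $K$ be the positive solution of
$$
K''(s)=\kappa s^{\kappa-1}K(s),\qquad K(0)=1,\qquad K(\infty)=0,
$$
and let $k:=-K'$. By Lemma 7,
$$
k_0:=k(0)=(\kappa\nu^2)^\nu\,\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)},\qquad A:=\int_0^\infty k^2\,ds=\kappa\nu k_0,\qquad B:=\int_0^\infty K^2\,d(s^\kappa)=\nu k_0 .
$$
For $\kappa=1$, we have $K(s)=k(s)=e^{-s}$.

The function $t^{1+\kappa}\omega(t)^2$ is continuous and tends to zero as $t\downarrow0$. We can therefore choose $\tau_n\to0$, and define the critical effect size $\gamma_n^*$, by
$$
\frac\kappa2\,ncW\tau_n^{1+\kappa}\omega(\tau_n)^2\to1,\qquad \gamma_n^*:=\{2(1+\kappa)k_0\,cW\tau_n^\kappa\}^{1/2}. \tag{2}
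$$

**Theorem 2** (Power bounds). *Consider Setting 1 under Assumptions 1 and 2. Let $\gamma_n\ge0$ with $\gamma_n/\gamma_n^*\to\eta\in[0,\infty)$. All tests of asymptotic level $\alpha$ satisfy*
$$
\limsup_n\ \mathbb E_{\mathbb B_{\gamma_n}}\varphi_n\le\Phi\big(\eta^{1+1/\kappa}-z_\alpha\big), \tag{3}
$$
$$
\limsup_n\ \inf_{P\in\mathcal P_{\gamma_n}}\mathbb E_P\varphi_n\le\Phi\big(2^{-1/\kappa}\eta^{1+1/\kappa}-z_\alpha\big). \tag{4}
$$
*It suffices that the level holds over those null laws in which $X$ is uniform and $E$ is a fair coin independent of $X$.*

The proof is in Appendix A.2. For $\kappa=1$, the critical effect size is
$$
\gamma_n^*\sim\Big(\frac{32\,cW}{n}\Big)^{1/4}\ \ \text{(Cox, proportional odds)},\qquad \gamma_n^*\sim\Big(\frac{32\,cW}{n\log(nW)}\Big)^{1/4}\ \ \text{(probit)}.
$$
For general $\kappa$ and $\omega(0+)<\infty$, it has the order of the weighted geometric mean $(W^{1/2})^{\nu}(n^{-1/2})^{1-\nu}$. The error distribution enters only through its left tail.

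Bound (3) holds at the benchmark itself. A test therefore pays for guarding against environment-dependent censoring even when no such censoring is present.

### 3.2 A test that attains the bounds

**Algorithm 1** (Early-event covariance test). The inputs are the data, the level $\alpha$ and a tuning constant $\sigma>0$.

1. Set $\tau:=\sigma^{2\nu}\tau_n$.
2. Compute the residuals $R_i:=\Delta_i\,k(T_i/\tau)-\tau\{1-K(T_i/\tau)\}$.
3. Compute $V_n:=2(n\tau A)^{-1/2}\sum_{i=1}^n(E_i-\tfrac12)R_i$.
4. Reject if $V_n>z_\alpha+\sigma/\kappa$.

**Theorem 3** (Attainment). *Consider Setting 1 under Assumptions 1 and 2. For every fixed $\sigma>0$, Algorithm 1 has asymptotic level $\alpha$. Let $\gamma_n/\gamma_n^*\to\eta\in(0,\infty)$. With $\sigma=\eta^{1+1/\kappa}$, its power at $\mathbb B_{\gamma_n}$ converges to the bound in (3). With $\sigma=(\eta/2)^{1+1/\kappa}$, its smallest power over $\mathcal P_{\gamma_n}$ converges to the bound in (4).*

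The proof is in Appendix A.3.

For $\kappa=1$, the test is a variant of TRAM-GCM. With $\rho=1/\tau$, its residual is
$$
R=\Delta e^{-\rho T}-\frac{1-e^{-\rho T}}{\rho}.
$$
Consider the error distribution $F_\rho(z)=1-(1+\rho e^z)^{-1/\rho}$, which has a log-concave density. At the point where $1-F_\rho(z)=e^{-T}$, its hazard is $(1-e^{-\rho T})/\rho$, and the derivative of its log hazard is $e^{-\rho T}$. Hence $R$ is the score residual obtained by expressing the fitted distribution as a TRAM with error distribution $F_\rho$. The optimal test uses this working distribution with $\rho\to\infty$ and raises the critical value by the largest possible bias.

### 3.3 Practical aspects

**Causal feature selection.** Take a law in $\mathcal P_\gamma$ with $X$ uniform and $E$ an independent fair coin. Treat $X^1:=X$ and $X^2:=E$ as covariates, and obtain an environment $E'$ by flipping $X^2$ with probability $1/4$. The result is the law of a structural causal TRAM with an edge $E'\to X^2$. In this model, $X^2$ is a parent of $Y$ exactly when $\gamma>0$.

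**Corollary 4.** *Consider Setting 1 under Assumption 1.*

*(i) If $nW\to\infty$ and $\gamma_n=O(n^{-1/2})$, then for any $M\ge0$, all tests of asymptotic level $\alpha$ satisfy $\limsup_n\mathbb E_{\mathbb B_{\gamma_n}}\varphi_n\le\alpha$.*

*(ii) Assume the conditions of Theorem 2. Suppose that a selection procedure returns a subset of the parents with probability at least $1-\alpha-o(1)$, uniformly over the causal models above with $\gamma=0$. Then, under the benchmark, it selects the parent $X^2$ with probability at most $\Phi(\eta^{1+1/\kappa}-z_\alpha)+o(1)$.*

**Modelling the censoring.** A consistent estimate of the censoring distribution does not change the limits unless it is sufficiently accurate.

**Corollary 5.** *Theorems 2 and 3 remain true if Setting 1 also requires*
$$
\mathbb E\,\sup_{t>0}\big|\mathbb P(C>t\mid X,E)-e^{-ct^\kappa}\big|^2\le N_n,
$$
*where $N_n/\tau_n^\kappa\to\infty$.*

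In this range, $\gamma_n^*=o((WN_n)^{1/2})$. Algorithm 1 thus detects effects of smaller order than the product of the two root mean squared errors. Both corollaries are proved in Appendix A.4.

**Nonparametric response models.** Algorithm 1 exploits the fact that the error of the fit is a shift. Suppose instead that only the residual error in (1) is controlled, as one might assume for a survival forest.

Take the Cox residuals and $\kappa=1$. Let $\mathcal N(W)$ consist of the laws with the following properties:

- $X$ is uniform and $E$ is an independent fair coin.
- $Y$ is independent of $(E,C)$ given $X$, and (d) holds.
- $Y$ has a positive conditional density, and its cumulative hazard $\Lambda(\cdot\mid X)$ satisfies $\mathbb E(\Lambda(T\mid X)-T)^2\le W$.

The last expectation is exactly the mean squared error of the fitted residual $\Delta-T$.

**Proposition 6.** *Let $\mathbb B_\gamma$ be the Cox benchmark with $\kappa=1$, and let $W\le1$. There is an $\varepsilon>0$, depending only on $c$, such that for all $\gamma\le\varepsilon W^{1/2}$, all $n$ and all tests,*
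$$
\mathbb E_{\mathbb B_\gamma}\varphi_n\le\sup_{P\in\mathcal N(W)}\mathbb E_P\varphi_n .
$$
*Conversely, if $\gamma_n\le\delta$ and $\gamma_n/(W^{1/2}+n^{-1/2})\to\infty$, there are tests of level $\alpha$ over $\mathcal N(W)$ whose power at $\mathbb B_{\gamma_n}$ tends to one.*

The proof, in Appendix A.5, is a quantitative form of the non-identifiability argument of Tsiatis (1975).

## 4 Discussion

Under uninformative right-censoring, condition (1) does not permit root-$n$ invariance testing. For the Cox benchmark with $\kappa=1$ and $n^{-1}\ll W\ll n^{-1/2}$, the detection limit has order $(W/n)^{1/4}$ for shift TRAMs and order $W^{1/2}$ for unrestricted response models. The loss comes from censoring that may differ between environments. The term responsible for it, the second term in (11) below, vanishes when $C$ is independent of $E$ given $X$.

The results have several limits.

- We assume a balanced binary environment, a correct baseline and known $W$, $c$ and $\kappa$. Granting this knowledge strengthens Theorem 2, but Algorithm 1 needs it.
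- The best choice of $\sigma$ depends on the targeted effect size.
- The least favourable errors $u$ are rough functions. Smoothness assumptions, which (1) does not make, could lead to other limits.
- We treat ordinary right-censoring, in which $C$ is not observed after an event. The scheme in Appendix A6 of Kook et al. (2024), in which the inspection times are always observed, is a different experiment.

## A Proofs

### A.1 Proof for Example 1

Given $(X^1,X^2)$, the environment is independent of $(T,\Delta)$, and $E-\frac12$ has mean $(2X^2-1)/4$. The time $T$ is exponential, with rate $3$ if $X^1=X^2$ and rate $6$ otherwise.

For $\{1\}$, the fitted residual equals the true residual plus $n^{-1/3}(2X^1-1)T$. The true residual has conditional mean zero. The residual product therefore has mean
$$
\tfrac14\,n^{-1/3}\cdot\tfrac12\big(\tfrac13-\tfrac16\big)=\frac{n^{-1/3}}{48}.
$$

For $\emptyset$, we have $\mathbb E[T\mid X^2]=1/4$, $\mathbb E[\Delta\mid X^2=1]=5/12$ and $\mathbb E[\Delta\mid X^2=0]=1/3$. The residual product has mean $1/96$.

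Both products have bounded fourth moments, so both sets are rejected with probability tending to one.

For $\{2\}$, the environment is independent of $(T,\Delta)$ given $X^2$. The product has mean zero, and the central limit theorem shows that this set is accepted with probability tending to $1-\alpha$. When all three events occur, the output is $\{2\}$, whatever the decision on $\{1,2\}$. ∎

### A.2 Proof of Theorem 2

Fix $\sigma>0$, and put $\tau:=\sigma^{2\nu}\tau_n$ and $\omega_n:=\omega(\tau)$. By (2) and slow variation,
$$
ncW\tau^{1+\kappa}\omega_n^2\to2\sigma^2/\kappa. \tag{5}
$$
The sequence $\omega_n$ is eventually bounded away from zero, and $\tau^r\omega_n\to0$ for every $r>0$. Since $W=o(1/(nW))$, it follows that
$$
W=o(\tau),\qquad W=o(\tau^\kappa),\qquad n\tau\to\infty,\qquad \gamma_n^2=O(W\tau^\kappa). \tag{6}
$$
Put $\bar a:=\{W/(2Bc\tau^\kappa)\}^{1/2}$. Then $\bar a\to0$ and $\gamma_n=O(\bar a\tau^\kappa)$. Throughout the proof, $n$ is large.

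**Step 1: a latent model.** Fix $c'\in(0,c)$ and $L>0$. The construction has two parameters, $a\in[-\bar a,\bar a]$ and $\gamma'\in\{0,\gamma_n\}$. Let $(J,D)$ be latent variables with
$$
\mathbb P(J=1,D\le t)=\mathbb P(J=-1,D\le t)=c't^\kappa\qquad(t\le L\tau),
$$
and with $(J,D)=(0,\infty)$ on the remaining event. Put $u:=aJK(D/\tau)$. Then $|u|\le\bar a\le\delta/2$ and $\mathbb Eu^2\le2\bar a^2c\tau^\kappa B=W$.

Let $E$ be an independent fair coin. In environment $e$, write $\iota:=2e-1$, and let $Y$ have density $p(\cdot\,;\theta)$ with $\theta:=u+\iota\gamma'/2$. Define the removal time $D_e:=D$ if $J=-\iota$, and $D_e:=\infty$ otherwise. Its survival function is $\pi(t):=1-c'\min(t,L\tau)^\kappa$.

We have $\mathbb Eu=0$ and $\int_0^sK\,d(r^\kappa)=k_0-k(s)$. Therefore
$$
\mathbb E[u\mid D_e>t]=\iota\,b(t),\qquad b(t):=ac'\tau^\kappa\,\frac{k_0-k(\min(t/\tau,L))}{\pi(t)}. \tag{7}
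$$
We can write $b(\infty)-b(t)=ac'\tau^\kappa\ell_n(t/\tau)$. The function $\ell_n$ does not depend on $a$, vanishes on $[L,\infty)$, and converges uniformly to $\ell:=(k-k(L))_+$.

**Step 2: matching the observed censoring.** Put $m_e(t):=\mathbb E[\bar p(t;\theta)\mathbf 1\{D_e>t\}]$. The hazard of removal among surviving units is
$$
j_e(t):=-\pi'(t)\,\frac{\bar p\big(t;-\iota aK(t/\tau)+\iota\gamma'/2\big)}{m_e(t)},
$$
which is zero for $t>L\tau$. All shifts are $O(\bar a)$. By Lemma 8(i), uniformly in $t$,
$$
j_e(t)=-\frac{\pi'(t)}{\pi(t)}\{1+o(\bar a\tau^{1/2})\}. \tag{8}
$$
Since $c'<c$, this implies $j_e(t)\le c\kappa t^{\kappa-1}$. In environment $e$, let $C'$ be independent of $(J,D,Y)$ with hazard $c\kappa t^{\kappa-1}-j_e(t)$, and set $C:=\min(D_e,C')$.

Write $I_e(t):=\int_0^tj_e$, and define
$$
\tilde p_e(t):=e^{I_e(t)}\,\mathbb E[p(t;\theta)\mathbf 1\{D_e>t\}].
$$
Differentiating $m_e$ gives $(e^{I_e}m_e)'=-\tilde p_e$ almost everywhere. Thus $\tilde p_e$ is a probability density with survival function $e^{I_e}m_e$. Given $E=e$, the subdensities of $T$ on $\{\Delta=1\}$ and on $\{\Delta=0\}$ are
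$$
\tilde p_e(t)\,e^{-ct^\kappa}\qquad\text{and}\qquad e^{I_e(t)}m_e(t)\,c\kappa t^{\kappa-1}e^{-ct^\kappa}.
$$
These are exactly the subdensities obtained when a time $\tilde Y$ with density $\tilde p_e$ is censored as in the benchmark. In particular, (d) holds.

Realize $(J,D)$ as a function of a uniform variable $U$, and replace $U$ by any measure-preserving function of a uniform $X$. This gives a law in $\mathcal P_{\gamma'}$ with $\mu=1/2$.

By Lemma 9, it now suffices to study the law in which $X$ is independent of $(E,T,\Delta)$. That law arises from $(E,\tilde Y)$ by adjoining an independent uniform $X$ and applying independent benchmark censoring. Neither operation depends on $(a,\gamma')$. We may therefore regard every test as a randomized test based on $n$ copies of $(E,\tilde Y)$.

**Step 3: the likelihood ratio.** Put $\beta:=\gamma'/2+b(\infty)$, so that $\beta^2=O(W\tau^\kappa)$. Let $P_n$ be the reference law under which $E$ is a fair coin and $\tilde Y$ has conditional density $p(\cdot\,;\iota\beta)$.

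By (8) and (5), uniformly in $t$,
$$
e^{I_e(t)}\pi(t)=1+o(\bar a\tau^{\kappa+1/2})=1+o(n^{-1/2}).
$$
Hence $\tilde p_e(t)=\{1+o(n^{-1/2})\}\,\mathbb E[p(t;\theta)\mid D_e>t]$.

Expand $p(t;\theta)/p(t;\iota\beta)$ to first order at $\theta=\iota\beta$. The remainder is at most $(\theta-\iota\beta)^2H(\zeta(t)+\iota\beta)$ in absolute value. Moreover, $\mathbb E[(\theta-\iota\beta)^2\mid D_e>t]=O(W)=o(n^{-1/2})$ uniformly in $t$. Assumption 1 and (7) give
$$
\frac{\tilde p_e(t)}{p(t;\iota\beta)}=1-ac'\tau^\kappa g_n(e,t)+r_n(e,t),\qquad \|r_n\|_{L^2(P_n)}=o(n^{-1/2}), \tag{9}
$$
where
$$
g_n(e,t):=\iota\,\ell_n(t/\tau)\,\frac{f_Z'}{f_Z}(\zeta(t)+\iota\beta).
$$

To find the moments of $g_n$, substitute $\zeta(t)+\iota\beta=\zeta(\tau s)$. Under $P_n$, the variable $\tau s$ is standard exponential, and the last factor of $g_n$ equals $\omega(\tau s)$. We have $e^{-t}=\bar p(\tau s;-\iota\beta)$ and $\beta=o(\tau^{1/2})$. Lemma 8(i) therefore shows that $t/\tau\to s$ for each fixed $s$. By monotonicity, $g_n$ vanishes for $s\ge L+1$.

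Dominated convergence, justified by Lemma 8(iii), yields
$$
\mathbb E_{P_n}g_n^2\sim\tau\omega_n^2\int_0^\infty\ell^2,\qquad \mathbb E_{P_n}g_n^4=O(\tau\omega_n^4),\qquad \mathbb E_{P_n}|g_n|=O(\tau\omega_n).
$$
The left side of (9) has mean one under $P_n$, so we may centre both $g_n$ and $r_n$ without changing it. After standardization, $g_n$ has fourth moment $O(1/\tau)=o(n)$.

Thus (9) has the form required in Lemma 10, with local parameter
$$
x_n=-ac'\tau^\kappa\{n\operatorname{Var}_{P_n}g_n\}^{1/2}.
$$
Since $\int\ell^2\le A=\kappa B$, relation (5) gives
$$
\limsup_n x_n^2\le\lim_n\ \bar a^2c^2\tau^{2\kappa}\,n\tau\omega_n^2A=\sigma^2. \tag{10}
$$

**Step 4: choosing the hypotheses.** The definitions of $\bar a$ and $\gamma_n^*$ give $\bar ac\tau^\kappa k_0=\frac12\sigma^{\kappa\nu}\gamma_n^*$. Fix any $\eta'<\sigma^{\kappa\nu}$, and take $c'$ close to $c$ and $L$ large. By (7), every value of $b(\infty)$ with $|b(\infty)|\le\frac12\eta'\gamma_n^*$ is then attained by some $|a|\le\bar a$.

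For (3), take any $\sigma>\eta^{1+1/\kappa}$. Choose the null with $\gamma'=0$ and $b(\infty)=\gamma_n/2$. Its reference law is the uncensored benchmark, which has local parameter zero. By Lemma 10 and (10), the limiting power is at most $\Phi(\sigma-z_\alpha)$.

For (4), take any $\sigma>(\eta/2)^{1+1/\kappa}$. Choose the null with $\gamma'=0$ and $b(\infty)=\gamma_n/4$. Choose the alternative with $\gamma'=\gamma_n$ and $b(\infty)=-\gamma_n/4$. Both have $\beta=\gamma_n/4$, so they share $P_n$ and $g_n$. Their local parameters are $x_n$ and $-x_n$. By Lemmas 9 and 10, the smallest power over $\mathcal P_{\gamma_n}$ is asymptotically at most $\Phi(2\sigma-z_\alpha)$.

Letting $\sigma$ decrease to its lower limit in each case proves both bounds. ∎

### A.3 Proof of Theorem 3

Relations (5) and (6) hold as before. Let $P\in\mathcal P_\gamma$ with $\gamma\in\{0,\gamma_n\}$. All error terms below are uniform in $P$. Write $\xi:=E-\frac12$, $\theta:=u(X)+\gamma\xi$ and $w(t):=k(t/\tau)$. Then $R=\Delta w(T)-\int_0^Tw$ and $\mathbb E\theta^2=O(W)$.

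**Step 1: the conditional mean of the residual.** By (c),
$$
\mathbb E[R\mid X,E,C]=\int_0^Cw(t)\{p(t;\theta)-\bar p(t;\theta)\}\,dt.
$$
With $\tilde\omega$ from Lemma 8, define
$$
K_n(s):=\int_s^\infty k(r)\,\frac{\tilde\omega(\tau r)}{\omega_n}\,dr.
$$
Lemma 8(ii) and the Cauchy–Schwarz inequality give
$$
\mathbb E[R\mid X,E,C]=\theta\,\tau\omega_n\{K_n(0)-K_n(C/\tau)\}+O(\theta^2\tau^{1/2}).
$$
By Lemma 8(iii), $K_n$ is nonnegative, nonincreasing and uniformly bounded, and $K_n\to K$. Also $-K_n'\to k$, with a dominating function proportional to $(1+s^{-1/8})k(s)$.

Conditions (c) and (d) imply $\mathbb P(C\le t)\,\bar p(t;\delta)\le ct^\kappa$. Thus $\mathbb P(C\le t)/(ct^\kappa)$ is uniformly bounded, and it is at most $1+o(1)$ as $t\downarrow0$. By dominated convergence and integration by parts,
$$
\mathbb E\,K_n(C/\tau)^2=\int_0^\infty\mathbb P(C\le\tau s)\,(-2K_nK_n')(s)\,ds\le c\tau^\kappa\{B+o(1)\}.
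$$

**Step 2: the bias.** Put $a_e:=\mathbb E[K_n(C/\tau)\mid X,E=e]\in[0,K_n(0)]$ and $q:=\min(\mu,1-\mu)$, where $\mu=\mu(X)$. Then
$$
\big|\mathbb E[\xi\{K_n(0)-K_n(C/\tau)\}\mid X]\big|\le|\mu-\tfrac12|\,K_n(0)+\tfrac q2\,|a_1-a_0|. \tag{11}
$$
Since $a_0,a_1\ge0$ and $q\le1/2$, Jensen's inequality gives
$$
q^2(a_1-a_0)^2\le\tfrac12\{\mu a_1^2+(1-\mu)a_0^2\}\le\tfrac12\,\mathbb E[K_n(C/\tau)^2\mid X].
$$
Multiply (11) by $|u(X)|$ and apply the Cauchy–Schwarz inequality. Using $\xi^2=1/4$, we obtain
$$
\mathbb E[\xi R]=\tau\omega_n\Big[\frac\gamma4\{1+o(1)\}+d_P\Big]+O(W\tau^{1/2}),
$$
$$
|d_P|\le\{1+o(1)\}\big\{(MW)^{1/2}+(cW\tau^\kappa B/8)^{1/2}\big\}.
$$
Here $d_P=0$ when $u=0$.

Now multiply by $2\{n/(\tau A)\}^{1/2}$. The remainder becomes $O(n^{1/2}W)=o(1)$. The term involving $M$ becomes $O(\tau^{1/2}\omega_n(nMW)^{1/2})=o(1)$. By (2) and (5), the other terms give
$$
\mathbb E_PV_n=\frac{\gamma}{\gamma_n^*}\,\frac{1+\kappa}{\kappa}\,\sigma^\nu+d_P'+o(1),\qquad |d_P'|\le\frac\sigma\kappa, \tag{12}
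$$
with $d_P'=0$ at the benchmark.

**Step 3: normal approximation.** By Lemma 8(ii) and (6),
$$
\mathbb E[\Delta w(T)^2]=\int_0^\infty w(t)^2e^{-t}\,\mathbb P(C\ge t)\,dt+O\big((W\tau)^{1/2}\big)=\tau A\{1+o(1)\}.
$$
Moreover, $|R-\Delta w(T)|\le\tau$ and $\mathbb E[\xi R]=O((\tau/n)^{1/2})$. Hence $\operatorname{Var}_PV_n\to1$. The summands of $V_n$ are bounded by $O((n\tau)^{-1/2})$. By the Berry–Esseen theorem, $V_n-\mathbb E_PV_n$ is asymptotically standard normal, uniformly in $P$.

For $\gamma=0$, (12) proves the level statement. At the benchmark with $\eta=\sigma^{\kappa\nu}$, we get $\mathbb EV_n-\sigma/\kappa\to\sigma$. For $\eta=2\sigma^{\kappa\nu}$, we get $\mathbb E_PV_n-\sigma/\kappa\ge2\sigma+o(1)$ throughout $\mathcal P_{\gamma_n}$. Together with Theorem 2, this proves both power statements. ∎

### A.4 Proofs of Corollaries 4 and 5

For Corollary 4(i), replace $M$ by zero and $W$ by $\min(W,n^{-2/3})$. This shrinks the null class and ensures Assumption 2. By (2), $n(\gamma_n^*)^2$ has order $1/\{\tau_n\omega(\tau_n)^2\}$, which diverges. Now apply (3) with $\eta=0$.

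For Corollary 4(ii), the environment $E'$ can be simulated from the data. Selecting $X^2$ is therefore a randomized test. It has asymptotic level $\alpha$ over the null laws named in the last sentence of Theorem 2, so (3) applies.

For Corollary 5, the laws constructed in Appendix A.2 satisfy
$$
\mathbb P(C>t\mid X,E=e)=\mathbf 1\{D_e>t\}\exp\{-ct^\kappa+I_e(t)\}.
$$
For fixed $\sigma$ and $L$, both $\mathbb P(D_e<\infty)$ and $I_e(\infty)$ are $O(\tau_n^\kappa)$. These laws therefore meet the additional requirement for large $n$, and so does the benchmark. Hence Theorem 2 is unaffected. The guarantees of Algorithm 1 persist on the smaller classes. ∎

### A.5 Proof of Proposition 6

The benchmark hazards are $\lambda_0=e^{-\gamma/2}$ and $\lambda_1=e^{\gamma/2}$. Put $d:=\lambda_1-\lambda_0$, and take $\varepsilon$ small enough that $d\le c/6$.

Let $D\sim\operatorname{Exp}(c)$, $Y_0\sim\operatorname{Exp}(\lambda_0)$ and $\Theta\sim\operatorname{Unif}[2,3]$ be independent. Given these variables, let $G=0$ with probability $\Theta d/c$, and let $G\sim\operatorname{Exp}(d)$ otherwise. Given $\Theta$, and with $r=c/\Theta$, the variable $\Theta D+G$ has Laplace transform
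$$
\frac r{r+s}\Big\{\frac dr+\Big(1-\frac dr\Big)\frac d{d+s}\Big\}=\frac d{d+s}.
$$
This is the decomposition of the exponential law used by Gaver and Lewis (1980). It follows that $Y:=\min(Y_0,\Theta D+G)$ has law $\operatorname{Exp}(\lambda_1)$.

Let $E$ be an independent fair coin. If $E=1$, let $C$ be an independent $\operatorname{Exp}(c)$ variable. If $E=0$, let $C=D$. In the second case $\Theta D+G>C$, so we observe $Y_0$ censored by $D$. Thus $(E,T,\Delta)$ has exactly its benchmark distribution.

Given $D$, the response is independent of $(E,C)$ and has a positive density. Since $\mathbb P(G>t\mid D)\ge(1-3d/c)e^{-dt}$, its cumulative hazard satisfies
$$
\lambda_0t\le\Lambda(t\mid D)\le\lambda_1t-\log(1-3d/c).
$$
As $\mathbb ET^2\le2/c^2$, we get $\mathbb E(\Lambda(T\mid D)-T)^2=O(\gamma^2)$, with a constant that depends only on $c$. This is at most $W$ if $\varepsilon$ is small. Lemma 9, with latent variable $D$, proves the first claim.

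For the converse, consider $Q:=(E-\frac12)(\Delta-T)$. Under $\mathcal N(W)$, the martingale residual $\Delta-\Lambda(T\mid X)$ has mean zero given $(X,E)$ and second moment at most one. Hence $|\mathbb EQ|\le W^{1/2}/2$ and $\mathbb EQ^2\le1$. Under the benchmark, $Q$ has bounded variance and
$$
\mathbb EQ=\frac14\Big(\frac{\lambda_1-1}{\lambda_1+c}+\frac{1-\lambda_0}{\lambda_0+c}\Big)\ge\frac{\gamma}{8(2+c)}.
$$
Reject when the sample mean of $Q$ exceeds $W^{1/2}/2+(\alpha n)^{-1/2}$. Chebyshev's inequality gives both the level and the power. ∎

## B Auxiliary results

**Lemma 7.** *The function $K$ exists. Both $K$ and $k$ are positive, bounded and decreasing, and they decay faster than any power. The constants $k_0$, $A$ and $B$ have the values stated in Section 3.1.*

*Proof.* Let $\mathcal K_\nu$ be the modified Bessel function of the second kind. By Bessel's equation, $s^{1/2}\mathcal K_\nu(2\nu\kappa^{1/2}s^{1/(2\nu)})$ solves the differential equation. This solution is positive and decays faster than any power. As $x\downarrow0$, $\mathcal K_\nu(x)$ is a constant multiple of
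$$
\frac{(x/2)^{-\nu}}{\Gamma(1-\nu)}-\frac{(x/2)^{\nu}}{\Gamma(1+\nu)}+O(x^{2-\nu}).
$$
After normalization, $K(s)=1-k_0s+O(s^{1+\kappa})$. The function $K$ is convex, and $k(s)=\int_s^\infty K\,d(r^\kappa)$. This gives the qualitative claims.

Multiplying the differential equation by $K$ and integrating by parts gives $k_0-A=B$. Multiplying it by $sK'$ and integrating by parts gives $A=\kappa B$. ∎

**Lemma 8.** *Let Assumption 1 hold, and put $\tilde\omega(t):=e^{-t}\omega(t)+f_Z(\zeta(t))$.*

*(i) Uniformly in $|\theta|\le\delta$, we have $|\bar p(t;\theta)-e^{-t}|\le|\theta|\,o(t^{1/2})$ as $t\downarrow0$.*

*(ii) There is a function $H_1\in L^2(0,\infty)$ such that, for $|\theta|\le\delta$,*
$$
|p(t;\theta)-e^{-t}|\le|\theta|H_1(t),\qquad |p(t;\theta)-\bar p(t;\theta)-\theta\tilde\omega(t)|\le\theta^2H_1(t).
$$

*(iii) We have $\tilde\omega\ge0$. For each $s>0$, both $\omega(\tau s)_+/\omega(\tau)$ and $\tilde\omega(\tau s)/\omega(\tau)$ tend to one as $\tau\downarrow0$. For small $\tau$, both are bounded by a constant multiple of $1+s^{-1/8}$.*

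*Proof.* For (i), the difference is at most $|\theta|\int_{-\infty}^{\zeta(t)}H\,dF_Z$. By the Cauchy–Schwarz inequality, this is at most $|\theta|\,t^{1/2}(\int_{-\infty}^{\zeta(t)}H^2dF_Z)^{1/2}$. The last factor tends to zero.

For (ii), apply Taylor's theorem to $f_Z$ in the definition of $p$ and in $\bar p(t;\theta)=\int_{\zeta(t)}^\infty f_Z(z+\theta)\,dz$. Both bounds hold with
$$
H_1(t)=e^{-t}H(\zeta(t))+e^{-t/2}\|H\|_{L^2(F_Z)}.
$$

For (iii), $e^t\tilde\omega(t)$ is the derivative of the log hazard of $F_Z$ at $\zeta(t)$. It is nonnegative because a log-concave density has a nondecreasing hazard. The limits follow from slow variation and from $f_Z(\zeta(t))\to0$.

For $s\le1$ and small $\tau$, Potter's bound for slowly varying functions (Bingham et al., 1987, Theorem 1.5.6) gives $\omega(\tau s)/\omega(\tau)\le2s^{-1/8}$. For $s\ge1$, monotonicity gives $\omega(\tau s)\le\omega(\tau)$. Finally, $\tilde\omega\le\omega_++\sup f_Z$. ∎

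**Lemma 9** (Hiding a latent variable). *Let $(P^v)_{v\in[0,1)}$ be a Markov kernel for $(E,Y,C)$. For a measure-preserving map $\psi$ of $[0,1)$, let $P_\psi$ be the law with $X$ uniform and conditional law $P^{\psi(X)}$. Under $\bar P$, let $X$ be uniform and independent of $(E,Y,C)\sim\int_0^1P^v\,dv$. Then every test based on $n$ observations satisfies*
$$
\inf_\psi\mathbb E_{P_\psi}\varphi\le\mathbb E_{\bar P}\varphi\le\sup_\psi\mathbb E_{P_\psi}\varphi .
$$

*Proof.* Let $U_0,\dots,U_{N-1}$ be independent uniform variables, and let $\psi(x)$ be the fractional part of $Nx+U_{\lfloor Nx\rfloor}$. Every realization of $\psi$ preserves Lebesgue measure.

Condition on $X_1,\dots,X_n$. If the integers $\lfloor NX_i\rfloor$ are distinct, the variables $\psi(X_i)$ are independent and uniform. The average of $P_\psi^{\otimes n}$ over $\psi$ is therefore within total variation distance $n^2/N$ of $\bar P^{\otimes n}$. Let $N\to\infty$. ∎

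The last lemma is a standard consequence of local asymptotic normality.

**Lemma 10.** *For $i=0,1$, let $Q_{n,i}$ have density $1+n^{-1/2}x_{n,i}g_n+r_{n,i}$ with respect to $P_n$. Suppose that, under $P_n$, the function $g_n$ has mean zero, variance one and fourth moment $o(n)$, and that $\|r_{n,i}\|_2=o(n^{-1/2})$. Suppose also that the $x_{n,i}$ are bounded and $\limsup_n|x_{n,1}-x_{n,0}|\le\bar x$. If tests based on $n$ observations have asymptotic level $\alpha$ under $Q_{n,0}$, their limiting power under $Q_{n,1}$ is at most $\Phi(\bar x-z_\alpha)$.*

*Proof.* Pass to a subsequence along which the power converges to its upper limit and $x_{n,i}\to x_i$. Let $O_1,\dots,O_n$ be the observations. Under $P_n^{\otimes n}$, Lyapunov's theorem shows that $Z_n:=n^{-1/2}\sum_jg_n(O_j)$ converges in distribution to a standard normal variable $Z$.

Put $y_j:=n^{-1/2}x_{n,i}g_n(O_j)+r_{n,i}(O_j)$. The remainders have mean zero, so the assumptions give
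$$
\sum_jy_j=x_iZ_n+o_P(1),\qquad \sum_jy_j^2=x_i^2+o_P(1),\qquad \max_j|y_j|=o_P(1).
$$
The likelihood ratios therefore equal $\exp(x_iZ_n-x_i^2/2)+o_P(1)$. They are nonnegative, and both they and their limits have mean one. Hence they are uniformly integrable.

Along a further subsequence, $(\varphi_n,Z_n)$ converges in distribution to some $(\varphi,Z)$. The rejection probabilities converge to $\mathbb E[\varphi\exp(x_iZ-x_i^2/2)]$. These are the rejection probabilities of the test $\mathbb E[\varphi\mid Z]$ under $\mathrm N(x_i,1)$. The Neyman–Pearson lemma completes the proof. ∎
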